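# What Does Query Generation Buy? A Three-Halves Law for Best-Agent Selection under Disagreement Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

When AI agents differ only on rare queries, an evaluator can select queries from a pool prepared in advance, or generate new ones from the disagreements it has seen. We determine the largest saving that generation can give. We assume a finite query space, bounded outcomes, and prior knowledge given by an arbitrary family of pointwise upper bounds on the agents' disagreement. We construct two-agent problems, with exact ties outside an unknown region, that generation solves in $T$ evaluations. On these problems, adaptive selection from any pool of at most $2^{\sqrt T}$ queries, however the pool is designed, needs $\Omega(T^{3/2})$ evaluations even at twice the error tolerance. This is the cost of random sampling. The exponent is optimal: for $K$ agents, every generating procedure with budget $T$ yields a static benchmark of size $O(T^{3/2}\log K)$ at twice the tolerance. For two agents, pools of size $2^{\Theta(T)}$ are necessary and sufficient to match generation within a constant factor in the worst case. The separating construction is probabilistic, and our bounds count evaluations rather than computation.

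## 1 Introduction

Comparing two similar agents is expensive because most queries produce a tie. Anonymous (2027) propose to treat observed differences as anchors and to generate further queries from them. Their procedure, DASE, performs well empirically. They note, however, that their theory does not show an improvement in selection accuracy over random sampling. In their experiments, generation helps mainly when the fixed pool omits the informative region, and in their real-data studies the generator retrieves from a second pool.

This leaves a basic question. Does generation only repair a badly chosen pool, or can it do something that no reasonably sized pool can? Finding more disagreements is not enough, because variants of an anchor need not represent the deployment distribution. A generator must help determine which agent is better *on average*, even when nothing is known about who wins where.

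Several lines of work are related. Active testing and active comparison correct for selective sampling with importance weights (Sawade et al., 2012; Kossen et al., 2021; Zrnic & Candès, 2024; Basu Roy Chowdhury et al., 2026). In classifier learning, synthesized queries can be far more efficient than queries from a randomly sampled pool (Diakonikolas et al., 2024; Wang & Dughmi, 2026; Sharma, 2026). Our evaluator needs only the sign of a mean, faces arbitrary outcomes inside the informative region, and may design its pool. Maiti et al. (2026) prove a polynomial gain from adaptivity in linear bandits.

The closest quantitative result is due to Heinrich (2024). For mean computation in mixed-norm spaces, he shows that adaptivity can reduce the error from $n$ samples by a factor $n^{1/4}$, up to logarithms. At the Monte Carlo rate this corresponds to our exponent $3/2$. His adaptive algorithm chooses among polynomially many points drawn in advance, so it does not separate generation from selection.

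This paper has three contributions, all in the model of Section 2. First, we exhibit two-agent problems on which generation costs $T$, while every pool of size up to $2^{\sqrt T}$ is no better than random sampling and costs order $T^{3/2}$ (Theorem 1 and Corollary 3). Second, we show that no larger gain is possible once the tolerance is relaxed by a constant factor. Running any generating procedure on fabricated ties produces a static benchmark of size $O(T^{3/2}\log K)$ (Theorem 2). Third, we identify what the gain requires. With two agents, it is large only if the family of possible regions is large (Theorem 4). In our construction, adaptive importance weighting cannot improve the order of the mean squared error (Proposition 5).

## 2 Problem Setup

### 2.1 Setting

There are $K\ge2$ agents, a finite query space $\mathcal X$, and a known deployment distribution $\mathcal D$. Evaluating $x$ returns $(Y_1(x),\dots,Y_K(x))\in[0,1]^K$, drawn afresh from a law that depends only on $x$. An *instance* specifies these laws. Write
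$$\mu_k(x)=\mathbb E\,Y_k(x),\qquad V_k=\sum_x\mathcal D(x)\mu_k(x).$$
For two agents, put $Z(x)=Y_1(x)-Y_2(x)$. An evaluation with $Z\neq0$ is a *hit*.

### 2.2 Diagnostic regions and envelopes

Prior knowledge is a nonempty family $\mathcal E$ of functions $h:\mathcal X\to[0,1]$, called *disagreement envelopes*. An instance is *admissible* if, for each pair $i,j$, some $h\in\mathcal E$ satisfies
$$\mathbb E|Y_i(x)-Y_j(x)|\le h(x)\qquad\text{for all }x.$$
The diagnostic region $\{x:|\mu_i(x)-\mu_j(x)|\ge u\}$ then lies in $\{h\ge u\}$. If $h=\mathbf 1_R$, the agents tie outside $R$ and are unrestricted inside $R$.

A *model* is a triple $(\mathcal X,\mathcal D,\mathcal E)$. The family $\mathcal E$ is arbitrary, so it can constrain the size, shape and location of the set where agents may differ. It does not promise that they differ throughout this set, and it says nothing about who wins.

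### 2.3 Query generation and query selection

A procedure knows the model, may randomize, evaluates at most $T$ queries, and returns $\hat k$. It is *$(\varepsilon,\delta)$-correct* if
$$\mathbb P\big(V_{\hat k}>\max_kV_k-\varepsilon\big)\ge1-\delta$$
on every admissible instance. When the minimum value gap is at least the *tolerance* $\varepsilon$, this means selecting the best agent.

A *generating* procedure may evaluate any query, based on the history. A *pool-based* procedure first fixes a possibly random set of at most $S$ queries. It then selects adaptively from that set, with repetitions allowed. Retrieval from a corpus is pool-based. A *static* procedure fixes all its evaluations in advance.

Let $T_{\rm gen}(\varepsilon)$ and $T_{\rm pool}(\varepsilon;S)$ be the smallest budgets of $(\varepsilon,1/4)$-correct generating and pool-based procedures. Logarithms are natural unless a base is shown.

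## 3 Algorithm

### 3.1 Overview

Suppose two agents can differ only on an unknown hyperplane of $\mathbb F_p^M$, with $M$ very large. The budget is too small to learn the hyperplane. Nevertheless, the affine span of a few hits lies inside it. We show that this span is also a representative sample of the hyperplane, even if the hits come from an adversarial subset of relative size $100/p$. An unweighted average over the span therefore compares the agents.

A pool designer could prepare such spans in advance. To prevent this, we scramble the coordinates with a key that can be learned only during evaluation. Combining a few seeds into many pairwise independent points, and testing a short list of decoded candidates, are ideas from Goldreich & Levin (1989).

### 3.2 A model with hidden coordinates

Fix a large prime $p$ and an integer $n\ge p^2$. Set
$$m=\lceil n/p\rceil,\quad L=\lceil3\log_2p\rceil,\quad r=3+\lceil\log_2(n/p^2)\rceil,\quad N=pn,\quad M=2N(m+2).$$

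**Queries and keys.** A query is a pair $(w,u)$. Its *content* $w$ lies in $\mathcal W=\mathbb F_p^M$. Its *tag* $u$ lies in the set $\mathcal U$ of polynomials of degree less than $L$ over $\mathbb F_{2^m}$. A query takes $O(n^2\log n)$ bits to write, and $\mathcal D$ is uniform.

For each *key* $s\in\mathbb F_{2^m}$, let $U_s$ be the set of tags for which the first bit of $u(s)$ is zero. By interpolation, each $U_s$ has density $1/2$, and any $L$ of these sets intersect in density $2^{-L}$. Each key also has a bijection $\phi_s:\mathcal W\to\mathbb F_p^M$, chosen in Lemma 6. For an affine function $\ell:\mathbb F_p^M\to\mathbb F_p$, define
$$B_{s,\ell}=\{w:\ell(\phi_s(w))=0\},\qquad R_{s,\ell}=B_{s,\ell}\times U_s.$$

**Generators.** Given anchors $w_0,\dots,w_r\in\mathcal W$ and a key $s$, put
$$F_s(y)=\phi_s^{-1}\Big(\phi_s(w_0)+\sum_{i=1}^ry_i\big(\phi_s(w_i)-\phi_s(w_0)\big)\Big),\qquad y\in\mathbb F_p^r.$$
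The generator $\mathcal G_s$ outputs $(F_s(y),u)$, with $y$ and $u$ independent and uniform.

**Envelopes.** Call $(s,\ell)$ *regular* if $\ell$ is nonconstant and, for every key $s'\ne s$,
$$\mathbb P_{w_0,\dots,w_r}\Big(\mathbb P_y\big(F_{s'}(y)\in B_{s,\ell}\big)>2/p\Big)\le p^{-2r-3},\tag{1}$$
where the anchors are independent and uniform on $\mathcal W$. Thus a wrong key is of little use for reaching the region. We take
$$\mathcal E=\{\mathbf 1_{R_{s,\ell}}:(s,\ell)\text{ is regular}\}.$$
Each of these regions has deployment mass $1/(2p)$.

### 3.3 Evaluation procedure

To *decide* from a batch means to return agent 1 if its values of $Z$ have positive sum, and agent 2 otherwise.

**Algorithm 1** Span generation

1. **Warmup.** Evaluate $n_1=4000n$ independent draws from $\mathcal D$. If there are at most $\tau=200n_1/p^2$ hits, decide from this batch and stop.
2. **Anchors.** Let $w_*,w_0,\dots,w_r$ be the contents of the first $r+2$ hits.
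3. **Key list.** Evaluate $(w_*,u)$ for $4pm$ independent uniform tags. Let $\Lambda$ be the set of keys $s$ for which $U_s$ contains every tag that gave a hit in this step. Unless $1\le|\Lambda|<L$, return agent 1.
4. **Key selection.** For each $s\in\Lambda$, evaluate $n_2=\lceil n/L\rceil$ queries from $\mathcal G_s$. Let $\hat s$ be a key with the most hits.
5. **Comparison.** Evaluate $400n$ queries from $\mathcal G_{\hat s}$ and decide from this batch.

The procedure uses at most four batches and at most $5000n$ evaluations.

## 4 Theoretical Analysis

We first separate generation from selection, then show that the separation is the largest possible, and finally examine what it requires.

### 4.1 Generation outperforms designed pools

**Theorem 1** (Separation). *There is an absolute constant $p_0$ with the following property. For every prime $p\ge p_0$ and integer $n\ge p^2$, the bijections in Section 3.2 can be chosen so that, for $K=2$ and $\varepsilon=1/(p\sqrt n)$:*

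*(a) Algorithm 1 is $(\varepsilon,1/4)$-correct, so $T_{\rm gen}(\varepsilon)\le5000n$.*

*(b) For every $S\le2^{n/p-10}$, we have $T_{\rm pool}(2\varepsilon;S)>pn/1000$. This holds even if correctness is required only for deterministic binary outcomes.*

*(c) Deciding from $pn$ independent deployment queries is $(2\varepsilon,1/4)$-correct.*

Appendices A and B give the proof. At $n=p^2$, generation costs $O(1/\varepsilon)$, while selection and random sampling cost $\Theta(\varepsilon^{-3/2})$. Part (b) covers every acquisition rule and every estimator, and the pool may be designed with full knowledge of the model.

### 4.2 The exponent three halves is optimal

Let $\mathcal A$ be a generating procedure with budget $T\ge1$, padded to use exactly $T$ rounds. A *dry run* executes $\mathcal A$ while answering every query with $(0,\dots,0)$. It uses no agent evaluations. Let $q$ be the law of the query asked at a uniformly chosen round of a dry run. Define
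$$\lambda=2\varepsilon T,\qquad\mathcal X_0=\{x:0<\mathcal D(x)\le\lambda q(x)\},$$
and let $\omega(x)=\mathcal D(x)/q(x)$ on $\mathcal X_0$ and $\omega(x)=0$ elsewhere.

**Theorem 2** (Static benchmarks from dry runs). *Consider any model and any $K\ge2$. Suppose $\mathcal A$ is $(\varepsilon,1/4)$-correct, and let $\gamma\in(0,1]$ and $\delta\in(0,1)$. Draw*
$$J=\big\lceil14\gamma^{-2}T^{3/2}\log(K/\delta)\big\rceil$$
*independent queries $x_j\sim q$, and return an agent maximizing $\sum_j\omega(x_j)Y_k(x_j)$. This static procedure is $((1+\gamma)\varepsilon,\delta)$-correct.*

The exponent comes from two constraints. Since $\mathcal A$ must notice any disagreement of mass $\varepsilon$, importance weights above $2\varepsilon T$ can be discarded. Since it must also resolve nearly balanced disagreements, no envelope has mass above order $\varepsilon\sqrt T$. The product of these quantities bounds the variance.

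To combine the theorems, define the largest advantage of generation for two agents:
$$\Gamma(T,S)=\sup\Big\{\frac{T_{\rm pool}(2\varepsilon;S)}{T}:\ \text{models and }\varepsilon>0\text{ with }T_{\rm gen}(\varepsilon)\le T\Big\}.$$

**Corollary 3** (Three-halves law). *There is an absolute $c>0$ such that, for all sufficiently large $T$:*

*(i) $\Gamma(T,S)\ge c\min\{\sqrt T,\ T/\log S\}$ for $2\le S\le2^{cT}$;*

*(ii) $\Gamma(T,S)\le31\sqrt T$ for $S\ge31T^{3/2}$;*

*(iii) $\Gamma(T,S)\le1$ for $S\ge4^T$.*

*In particular, $\Gamma(T,S)=\Theta(\sqrt T)$ throughout $31T^{3/2}\le S\le2^{\sqrt T}$.*

Within that range, enlarging the pool improves the worst case by at most a constant factor. The advantage of generation stays unbounded for all pools of size $2^{o(T)}$. Appendix C proves Theorem 2 and the corollary.

### 4.3 What the gain requires

A large gain needs a large family of envelopes.

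**Theorem 4** (Small families). *There is an absolute $C$ such that, for $K=2$, every model with finite $\mathcal E$, and every integer $T\ge\max\{1,T_{\rm gen}(\varepsilon)\}$,*
$$T_{\rm pool}\big(2\varepsilon;\,CT^{3/2}\big)\le C\,T\sqrt{\log(2|\mathcal E|)}.$$
*Two batches suffice.*

For example, if the region is a bump at one of polynomially many locations, a suitable pool loses at most a factor $O(\sqrt{\log T})$.

The choice of estimator also matters. A standard adaptive estimator of $V_1-V_2$ is
$$\widehat\Delta=\frac1t\sum_{i=1}^t\Big[\sum_x\mathcal D(x)c_i(x)+\frac{\mathcal D(x_i)}{q_i(x_i)}\big(Z_i-c_i(x_i)\big)\Big].\tag{2}$$
Here $x_i\sim q_i$, and $Z_i$ is the observed difference. The full-support proposal $q_i$ and the prediction $c_i$ may depend arbitrarily on the past. There is no pool restriction.

**Proposition 5** (Importance weighting). *In the model of Theorem 1, every estimator of the form (2) with $1\le t\le pn$ has mean squared error at least $1/(30pt)$ on some admissible instance.*

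Random sampling has mean squared error at most $1/(2pt)$ in this model, so adapting the proposals and predictions gains at most a factor 15. Appendix D proves Theorem 4 and Proposition 5.

## 5 Conclusion

Under disagreement envelopes, generation can reduce a budget of order $T^{3/2}$ to $T$, even against very large designed pools. Up to a constant factor in the tolerance, it can do no more. The gain comes from producing representative queries inside a region that the evaluator never learns.

The separation is a worst-case result. It uses exact ties and non-explicit bijections, and it does not show that DASE or a language-model generator attains the gain. For pool sizes between $2^{\sqrt T}$ and $2^{\Theta(T)}$, we do not know whether Corollary 3(i) is tight.

## A Choosing the Bijections

Throughout, $o(1)$ denotes a quantity that tends to zero as $p\to\infty$, uniformly in $n\ge p^2$. The parameter definitions give
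$$p\le m\le\frac{2n}p,\qquad p^{r-1}\ge n,\qquad\Big(\frac p2\Big)^r\ge\frac{pn}8,\qquad r+2\le\frac{6n}{p^2}.\tag{3}$$
Put $S_0=2^{m-10}$. Call a key $s$ *generic* for $P\subseteq\mathcal W$ if $\phi_s$ maps every subset of $P$ of size at most $N$ to an affinely independent set.

**Lemma 6.** *For all sufficiently large $p$, there are bijections $(\phi_s)$ such that:*

*(a) at least 99% of the pairs $(s,\ell)$ are regular;*

*(b) for every $P\subseteq\mathcal W$ with $|P|\le S_0$, at most a $2^{-8}$ fraction of the keys are not generic for $P$.*

*Proof.* Choose the bijections independently and uniformly. We show that each property fails with probability $o(1)$.

(a) Fix $s$, a nonconstant $\ell$, and $s'\ne s$. Condition on $\phi_s$, so that $B=B_{s,\ell}$ is a fixed set of density $1/p$. For uniform anchors, the points $z_i=\phi_{s'}(w_i)$ are independent, uniform, and independent of $\phi_{s'}$. They are affinely dependent with probability at most $\sum_{i=1}^rp^{i-1-M}\le p^{r-M}$.

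Given affinely independent $z_i$, the image of $F_{s'}$ is a uniformly random subset of $\mathcal W$ of size $p^r$. Its intersection with $B$ has mean size $p^{r-1}$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963), so this size exceeds twice its mean with probability at most $e^{-p^{r-1}/3}$.

The left side of (1) therefore has expectation at most $e^{-p^{r-1}/3}+p^{r-M}$. By Markov's inequality and a union bound over $s'$, the pair $(s,\ell)$ is irregular with probability at most
$$2^mp^{2r+3}\big(e^{-p^{r-1}/3}+p^{r-M}\big).$$
This is $o(1)$, because $m\le2p^{r-2}$, $(2r+3)\log p\le9p^{r-2}$, and $M\ge m+3r+4$. Constant functions form a $p^{-M}$ fraction of all $\ell$. Hence the expected fraction of irregular pairs is $o(1)$, and Markov's inequality gives (a).

(b) It suffices to treat $|P|=S_0$. If $s$ is not generic for $P$, there are $j\le N$ distinct points of $P$ such that the image of the last lies in the affine span of the other images. That span has at most $p^N$ points. Given the other images, the last is uniform on at least $p^M/2$ points. For fixed $P$ and $s$, the probability is thus at most
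$$2NS_0^Np^{N-M}\le p^{N(m+2)-M}=p^{-M/2}.$$
These events are independent across keys. The probability that some $P$ has $4S_0=2^{m-8}$ non-generic keys is consequently at most
$$p^{MS_0}\,2^{4mS_0}\,p^{-2MS_0}=(2^{4m}p^{-M})^{S_0}=o(1).\qquad\square$$

Fix such bijections from now on.

## B Proof of the Separation

### B.1 Spans of biased anchors are representative

Uniformly random subspaces are known to be good samplers (Impagliazzo et al., 2008; Dinur & Meir, 2010). Our anchors are biased toward queries where the agents disagree. Bounding their joint density directly would lose a factor $\theta^{-(r+1)}$ below, which is too much. Averaging over affine bases avoids this loss.

**Lemma 7.** *Let $B$ be a finite affine space over $\mathbb F_p$, with $p\ge3$, and let $r\ge1$. Let $a:B\to[0,1]$ have mean $\theta>0$. Draw $z_0,\dots,z_r$ independently with density $a/\theta$ relative to the uniform law. For $f:B\to\mathbb R$, let $\bar f$ be the average of $f(z_0+\sum_iy_i(z_i-z_0))$ over $y\in\mathbb F_p^r$. Then, for every $\alpha>0$,*
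$$\mathbb P\big(|\bar f-\mathbb E_Bf|\ge\alpha\big)\le4\Big(\frac2p\Big)^r\frac{\mathbb E_Bf^2}{\alpha^2}+\frac8{(\theta p)^r},$$
*where $\mathbb E_B$ is the uniform average over $B$.*

*Proof.* Put $\kappa=a/\theta$, and let $E$ be the event in the statement. Identify the anchors with the affine map $F:\mathbb F_p^r\to B$ that sends $e_0=0$ and the unit vectors $e_1,\dots,e_r$ to $z_0,\dots,z_r$. Write $\mathbb E_0$ for expectation over a uniformly random affine map. Then
$$\mathbb P(E)=\mathbb E_0\Big[\mathbf 1_E\prod_{i=0}^r\kappa(F(e_i))\Big].$$
Composing $F$ with an invertible affine map of $\mathbb F_p^r$ preserves both its uniform law and the event $E$. The identity therefore holds with any affine basis in place of $(e_i)$. Affine bases form a fraction $\prod_{j=1}^r(1-p^{-j})\ge1/2$ of all $(r+1)$-tuples. Averaging over all tuples, whose terms are nonnegative, gives
$$\mathbb P(E)\le2\,\mathbb E_0\big[\mathbf 1_E\,\bar\kappa^{\,r+1}\big].\tag{4}$$

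Under $\mathbb E_0$, the points $F(y)$ are uniform and pairwise independent. Hence
$$\mathbb E_0\mathbf 1_E\le\frac{\mathbb E_Bf^2}{\alpha^2p^r},\qquad\mathbb E_0(\bar\kappa-1)^2\le\frac{\mathbb E_B\kappa^2}{p^r}\le\frac1{\theta p^r}.$$
The event $\bar\kappa\le2$ contributes at most $2^{r+2}\mathbb E_0\mathbf 1_E$ to (4), which gives the first term. When $\bar\kappa>2$, the bound $\bar\kappa\le1/\theta$ gives $\bar\kappa^{r+1}\le4\theta^{1-r}(\bar\kappa-1)^2$. This event contributes at most $8/(\theta p)^r$. $\square$

### B.2 Correctness of span generation

*Proof of Theorem 1(a).* Fix an instance with envelope $\mathbf 1_{R_{s,\ell}}$, and write $B=B_{s,\ell}$. For a uniform tag $u$, define
$$a(w)=\mathbb P\big(Z(w,u)\ne0\big),\qquad g(w)=\mathbb E\,Z(w,u).$$
Both functions vanish outside $B$, and $|g|\le a\le1$. Let $\theta=\mathbb E_Ba$ and $G=\mathbb E_Bg$. A deployment query is a hit with probability $\theta/p$, and $V_1-V_2=G/p$. Either answer is acceptable if $|G|<1/\sqrt n$, so assume $|G|\ge1/\sqrt n$.

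By Chebyshev's inequality, a binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $4/\nu$. Note also that $\tau=8\cdot10^5\,n/p^2\ge r+2$, so Step 2 is well defined.

**Errors at the warmup.** If $\theta\le400/p$, each warmup value of $Z$ has variance at most $400/p^2$. The sample mean then deviates by $\varepsilon$ or more with probability at most $400/(p^2n_1\varepsilon^2)=0.1$. If $\theta>400/p$, the expected number of hits exceeds $2\tau$, and the procedure stops with probability at most $2/\tau$. In both cases, it stops with a wrong answer with probability at most $0.1$.

**Errors after the warmup.** If $\theta<100/p$, the expected number of hits is below $\tau/2$. By Chebyshev's inequality, the procedure continues with probability at most $2/\tau<10^{-5}$.

Now suppose $\theta\ge100/p$. Consider a modified procedure that samples until it has $r+2$ hits and always runs Steps 2–5. Under the natural coupling, it errs whenever the original errs after the warmup. Its anchors are independent, with density $a/\theta$ on $B$. We bound its error in four steps.

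*The list is short.* The true key always belongs to $\Lambda$. We have $\mathbb P(a(w_*)<1/p)\le1/(p\theta)\le0.01$. If $a(w_*)\ge1/p$, Step 3 gives at least $2m$ hits except with probability $1/m$. If it does and $|\Lambda|\ge L$, then some $2m$ of the sampled tags lie in the intersection of some $L$ sets $U_{s'}$. The latter event has probability at most
$$2^{mL}\binom{4pm}{2m}2^{-2mL}\le\big((2ep)^22^{-L}\big)^m\le(4e^2/p)^m.$$
Thus $|\Lambda|<L$ except with probability $0.01+o(1)$.

*The true generator is representative.* Identify $B$ with a hyperplane through $\phi_s$. Apply Lemma 7 to $f=g$ with $\alpha=1/(2\sqrt n)$, and to $f=a$ with $\alpha=\theta/2$. Using (3) and $\mathbb E_Ba^2\le\theta$, we obtain
$$|\bar g-G|<\frac1{2\sqrt n},\qquad\bar a>\frac\theta2\ge\frac{50}p,\tag{5}$$
except with probability at most $128/p+2/n+16\cdot100^{-3}$. Given the anchors, $\bar g$ and $\bar a$ are the mean of $Z$ and the hit probability under $\mathcal G_s$.

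*The true key is selected.* Each anchor has density at most $p/\theta\le p^2$ relative to the uniform law on $\mathcal W$. By (1), a fixed wrong generator has hit probability above $2/p$ with probability at most $p^{2r+2}p^{-2r-3}=1/p$. The list $\Lambda$ is independent of $w_0,\dots,w_r$. So when $|\Lambda|<L$, every wrong key in $\Lambda$ has hit probability at most $2/p$, except with probability $L/p$.

On this event and (5), compare each count in Step 4 with $10n_2/p$. By Chebyshev's inequality, the true key fails to exceed this threshold with probability at most $p/n_2$. Each wrong key reaches it with probability at most $p/n_2$. Hence $\hat s=s$ except with probability $Lp/n_2\le L^2/p=o(1)$.

*The comparison is correct.* Given $\hat s=s$, the mean in Step 5 is within less than $1/(2\sqrt n)$ of $\bar g$, except with probability $4n/(400n)=0.01$. By (5), it then has the sign of $G$.

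The total error probability is at most $0.121+o(1)<1/4$. $\square$

### B.3 The lower bound for pools

We use the following bound on relative entropy, valid for $0\le b\le1/2$:
$$\mathrm{KL}\Big(\mathrm{Ber}\tfrac{1+b}2\,\Big\|\,\mathrm{Ber}\tfrac{1-b}2\Big)=b\log\frac{1+b}{1-b}\le3b^2.\tag{6}$$

*Proof of Theorem 1(b).* Draw a key $s$, an affine function $\ell$, and a sign $v\in\{\pm1\}$ independently and uniformly. Put $b=5/\sqrt n$. Given $v$, draw independent signs $\sigma(w)$ with mean $vb$, one for each $w\in\mathcal W$. Define deterministic outcomes by
$$Z(w,u)=\sigma(w)\mathbf 1_{R_{s,\ell}}(w,u),$$
where $Z=1,-1,0$ corresponds to $(Y_1,Y_2)=(1,0),(0,1),(0,0)$.

With probability at least $0.99$, the pair $(s,\ell)$ is regular and the instance is admissible. For nonconstant $\ell$, the gap $V_1-V_2$ is $1/(2p)$ times the average of $\sigma$ over $B_{s,\ell}$. Chebyshev's inequality gives $v(V_1-V_2)\ge2\varepsilon$ except with probability $n/p^{M-1}$. A $(2\varepsilon,1/4)$-correct procedure therefore identifies $v$ with error probability at most $0.26+o(1)$.

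Now take a procedure with pool size at most $S_0$ and budget $t\le N/1000$. Fix its internal randomness, and let $P$ be the set of contents in its pool. By Lemma 6(b), $s$ is generic for $P$ with probability at least $1-2^{-8}$. Condition on such a key and reveal it to the procedure.

When the procedure first uses a content $w$, reveal $\zeta_w=\sigma(w)\mathbf 1\{w\in B_{s,\ell}\}$. This determines every outcome with that content. A uniform affine function takes independent uniform values on an affinely independent set. Given $v$, any at most $N$ of the variables $(\zeta_w)_{w\in P}$ are therefore independent, with
$$\mathbb P(\zeta_w=\pm1)=\frac{1\pm vb}{2p},\qquad\mathbb P(\zeta_w=0)=1-\frac1p.$$
Each possible transcript specifies at most $t\le N$ of these variables, so it has the same probability as under full independence. The procedure thus sees at most $t$ independent samples from this three-point law.

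By (6), the relative entropy between the transcripts under $v=1$ and $v=-1$ is at most $3b^2t/p\le0.075$. By Pinsker's inequality, their total variation distance is less than $0.2$. The error probability for $v$ is therefore at least $0.4(1-2^{-8})>0.39$, so the procedure is not $(2\varepsilon,1/4)$-correct. Finally, $S_0\ge2^{n/p-10}$. $\square$

*Proof of Theorem 1(c).* Under $\mathcal D$ we have $\mathbb EZ^2\le1/(2p)$. The mean of $pn$ samples deviates by $2\varepsilon$ or more with probability at most $1/(8p^2n\varepsilon^2)=1/8$. $\square$

## C Static Benchmarks

**Lemma 8.** *In the setting of Theorem 2, every $h\in\mathcal E$ satisfies:*

*(a) $\sum_{x\notin\mathcal X_0}\mathcal D(x)h(x)<\varepsilon$;*

*(b) $\sum_x\mathcal D(x)h(x)b(x)<\varepsilon$ for every $b:\mathcal X\to[0,1/2]$ with $hb^2\le1/(7T)$ pointwise.*

*Proof.* Let $a^+,a^-\ge0$ satisfy $a^++a^-\le h$. Consider the instance whose outcome at $x$ is $(1,0,\dots,0)$ with probability $a^+(x)$, is $(0,1,\dots,1)$ with probability $a^-(x)$, and is zero otherwise. Its *mirror* exchanges $a^+$ and $a^-$. Both are admissible.

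If $\sum\mathcal D(a^+-a^-)\ge\varepsilon$, then $\mathcal A$ returns agent 1 with probability at least $3/4$ on the instance and at most $1/4$ on its mirror. The two runs then have total variation distance at least $1/2$.

(a) Suppose the claim fails. Take $a^-=0$, and let $a^+\le h$ be the multiple of $h\mathbf 1\{\mathcal D>\lambda q\}$ with $\sum\mathcal Da^+=\varepsilon$. Then $\sum qa^+<\varepsilon/\lambda=1/(2T)$.

Couple the two runs and a dry run through the same internal randomness. In each round, use a common uniform variable to decide whether the outcome is nonzero. The runs coincide unless a nonzero outcome is triggered along the path of the dry run. This has probability at most $T\sum qa^+<1/2$, a contradiction.

(b) Take $a^\pm=h(1\pm b)/2$. By (6), each evaluation contributes at most $3hb^2\le3/(7T)$ to the relative entropy between the runs. The chain rule and Pinsker's inequality bound their total variation distance by $\sqrt{3/14}<1/2$. The gap $\sum\mathcal Dhb$ must therefore be less than $\varepsilon$. $\square$

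*Proof of Theorem 2.* Lemma 8(b) with $b\equiv(7T)^{-1/2}$ gives $\sum\mathcal Dh<\varepsilon\sqrt{7T}$ for every $h\in\mathcal E$.

Let $k^*$ be a best agent, and suppose $V_{k^*}-V_k\ge(1+\gamma)\varepsilon$. Let $h$ be an envelope for this pair. For $x\sim q$, put $\xi=\omega(x)(Y_{k^*}(x)-Y_k(x))$. Lemma 8(a) gives $\mathbb E\xi>\gamma\varepsilon$. Moreover, $|\xi|\le\lambda$ and
$$\mathbb E\xi^2\le\lambda\sum_x\mathcal D(x)h(x)\le2\sqrt7\,\varepsilon^2T^{3/2}.\tag{7}$$
By Bernstein's inequality, the sum of $J$ independent copies of $\xi$ is nonpositive with probability at most
$$\exp\Big(-\frac{J\gamma^2\varepsilon^2}{4\sqrt7\,\varepsilon^2T^{3/2}+\frac43\lambda\gamma\varepsilon}\Big)\le\exp\Big(-\frac{J\gamma^2}{14T^{3/2}}\Big)\le\frac\delta K.$$
A union bound over $k$ completes the proof. $\square$

*Proof of Corollary 3.* For (i), put $n=\lfloor T/5000\rfloor$ and $p_1=\min\{\sqrt n,\ n/(10+\log_2S)\}$. If $c$ is small and $T$ is large, then $p_1\ge2p_0$. Bertrand's postulate gives a prime $p\in[p_1/2,p_1]$. Theorem 1 then gives $\Gamma(T,S)\ge pn/(1000T)$, which has the required order.

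Part (ii) is Theorem 2 with $K=2$, $\gamma=1$ and $\delta=1/4$.

For (iii), replace each observed $Y_k$ by $\mathbf 1\{Y_k>U\}$, where $U$ is uniform on $[0,1]$, fresh in each round, and shared by the agents. This preserves the means and $\mathbb E|Y_1-Y_2|$, so the rounded instance is admissible and has the same values. Once its randomness is fixed, a generating procedure on rounded outcomes is a tree of depth $T$ with four branches per node. Its at most $4^T$ possible queries form the pool. $\square$

## D Small Families and Importance Weighting

*Proof of Theorem 4.* Let $d=\log(40|\mathcal E|)$. If $d>T$, use Theorem 2. Otherwise, take $q,\lambda,\mathcal X_0,\omega$ from an $(\varepsilon,1/4)$-correct procedure with budget $T$. We build an allocation in the manner of Neyman (1934) for each envelope, and choose among them with a pilot batch.

**Proposals.** For $h\in\mathcal E$, let $H=\{h\ge4/(7T)\}$. Apply Lemma 8(b) with $b=(7Th)^{-1/2}$ on $H$ and $b=1/2$ elsewhere. This gives
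$$z:=\sum_H\mathcal D\sqrt h<\varepsilon\sqrt{7T},\qquad\sum_{H^c}\mathcal Dh<2\varepsilon.$$
Set $q_h=\frac12q+\frac1{2z}\mathcal D\sqrt h\,\mathbf 1_H$, or $q_h=q$ if $z=0$. For the actual instance, define
$$v(h)=\sum_{x\in\mathcal X_0}\frac{\mathcal D(x)^2\,\mathbb EZ(x)^2}{q_h(x)}.$$
If $h^*$ is an envelope of this instance, splitting the sum over its set $H$ and the complement gives
$$v(h^*)\le2z^2+4\lambda\varepsilon\le22\varepsilon^2T.$$

Let $t=\lceil1000T\sqrt d\rceil$ and $J=\lceil110T^{3/2}\rceil$. The pool consists of $t+J=O(T^{3/2})$ independent draws from $q$.

**Pilot batch.** Evaluate the first $t$ draws. For $x\sim q$, the variable $\omega(x)\mathcal D(x)Z(x)^2/q_h(x)$ has mean $v(h)$ and lies in $[0,2\lambda^2]$. Let $\hat v(h)$ be its sample mean. By Bernstein's inequality and a union bound, with probability at least $0.95$,
$$|\hat v(h)-v(h)|\le\tfrac12v(h)+4\lambda^2d/t\qquad\text{for all }h\in\mathcal E.$$
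On this event, a minimizer $\hat h$ of $\hat v$ satisfies
$$v(\hat h)\le3v(h^*)+16\lambda^2d/t\le\varepsilon^2\big(66T+64T^2d/t\big).$$

**Second batch.** Independently mark each of the other $J$ draws with probability $\eta(x)=\min\{1,\ tq_{\hat h}(x)/(Jq(x))\}$. Given the pilot batch, the number of marks is binomial with mean at most $t$. It exceeds $2t$ with probability at most $1/t$, in which case we return agent 1. Otherwise, evaluate the marked draws and decide by the sign of
$$\frac1J\sum_{j\text{ marked}}\frac{\omega(x_j)Z(x_j)}{\eta(x_j)}.$$

Without the cap on marks, this statistic has mean within $\varepsilon$ of $V_1-V_2$, by Lemma 8(a). Since $1/\eta\le1+Jq/(tq_{\hat h})$, the bound (7) shows that its variance is at most
$$\frac{2\sqrt7\,\varepsilon^2T^{3/2}}J+\frac{v(\hat h)}t\le0.12\,\varepsilon^2.$$
If $|V_1-V_2|\ge2\varepsilon$, the total error probability is at most $0.05+0.001+0.12<1/4$. The budget is at most $3t$. $\square$

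*Proof of Proposition 5.* Draw $(s,\ell)$ uniformly and write $R=R_{s,\ell}$. Let the outcome be $(1,0)$ or $(0,1)$ with equal probability on $R$, and $(0,0)$ elsewhere. The gap is zero, and the instance is admissible when $(s,\ell)$ is regular.

For a fixed instance, the summands of (2) are martingale differences. Let $Q_i=\{x:q_i(x)\le10\mathcal D(x)\}$, so that $\mathcal D(Q_i)\ge0.9$. Since $Z(x)$ has variance one on $R$, the conditional variance of the $i$th summand is at least
$$\sum_{x\in R}\frac{\mathcal D(x)^2}{q_i(x)}\ge\frac{\mathcal D(R\cap Q_i)}{10}.$$

Condition on $s$, on the history before round $i$, and on the values of $\ell\circ\phi_s$ at the earlier contents. The history depends on $\ell$ only through these values. Hence $\ell$ is uniform among the affine functions that agree with them, and its value is uniform at every point outside the affine span of the earlier images. That span has density at most $1/p$, because $t\le N<M$. Therefore
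$$\mathbb E\,\mathcal D(R\cap Q_i)\ge\frac1p\Big(\frac12-0.1-\frac1p\Big).$$

Irregular pairs contribute at most $0.01/(2p)+p^{-M}$ to this expectation. For large $p$, regular pairs thus contribute at least $1/(3p)$. Summing the variances and dividing by $t^2$ shows that the mean squared error, averaged over regular pairs, is at least $1/(30pt)$. $\square$
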